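# Exact convex formulations of a class of bilinear optimization problems with coupled factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $c^Tz$ subject to $z\in S$, $z_i=x_iy_i$ $(i=1,\dots,n)$, $x\in X$, $0\le b\le y\le B$ and $\alpha\le d^Ty\le\beta$, where $S$ is a polyhedron and $X$ is a compact subset of the open positive orthant. Thieu gave an explicit linear programming formulation when $X$ is a rectangle. We extend it to polytopes that are convex two-parameter families of rectangles. For $d>0$ this allows, for example, a common bound on all differences $|x_i-x_j|$. For every $d$, we then characterize the sets $X$ for which the set of attainable vectors $z$ is convex for all $b,B,\alpha,\beta$. If $d\neq0$, and neither the number of positive entries nor the number of negative entries of $d$ is 1 or 2, these sets are exactly the convex two-parameter families.

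**Key words.** Bilinear constraints, hidden convexity, linear programming formulation, support function, relaxation algorithm.

## 1. INTRODUCTION

Write $x\circ y=(x_1y_1,\dots,x_ny_n)^T$ and $X\circ Y=\{x\circ y:x\in X,\ y\in Y\}$. The problem studied here is

$$(P)\qquad \text{Minimize } c^Tz\quad\text{subject to}\quad z\in S,\quad z=x\circ y,\quad x\in X,\quad y\in Y.$$

Here $S\subset\mathbb R^n$ is a polyhedron, $X$ is a nonempty compact subset of $\operatorname{int}\mathbb R^n_+$, and

$$Y=\{y\in\mathbb R^n:\ b\le y\le B,\ \alpha\le d^Ty\le\beta\},\qquad 0\le b\le B. \tag{1}$$

We always assume $Y\ne\emptyset$.

For a rectangle $X$, Binh and Tu [1] treated $d=(1,\dots,1)^T$. Thieu [7, Theorem 1] described $X\circ Y$ by explicit linear inequalities for arbitrary $d$. If $y$ is kept as a variable, the rectangular case also falls under linear programming with variable coefficients [2, Chapter 22] and its convex extension by Gorissen, den Hertog and Reusken [4]. That technique applies to every convex $Y\subset\mathbb R^n_+$. Its basic assumption is that the coefficients multiplying different variables $y_i$ are chosen independently, which for (P) means that $X$ is a rectangle.

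We ask how far the factors $x_i$ may be coupled. A convex system in $z$ and auxiliary variables that replaces the bilinear constraints for every $S$ must project onto $X\circ Y$. The question is therefore for which $X$ this set is convex.

We first show that Thieu's formulation extends, with two scaling variables, to convex two-parameter families of rectangles (Theorem 1). The main results are converses. For every $d$, Theorem 2 gives a necessary and sufficient condition on $X$ for $X\circ Y$ to be convex for all $b,B,\alpha,\beta$. For rational polytopes the condition can be tested in polynomial time, and when it holds the optimal value of (P) can be computed in polynomial time. Theorem 3 shows that the two-parameter families are the only such sets, provided that $d\ne0$ and each sign occurring in $d$ occurs at least three times. For these $d$, Theorem 1 thus covers every set $X$ that admits a convex formulation for all data.

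The enlargement depends on the particular form (1). For $n\ge3$, the only sets $X$ that work for all compact convex $Y\subset\mathbb R^n_+$ are rectangles multiplied by a scalar interval (Corollary 2).

Section 2 contains the formulation, Section 3 the convexity criterion and Section 4 the structure theorem. Section 5 adapts the relaxation algorithm of [7].

## 2. LINEAR PROGRAMMING FORMULATION OF (P)

Put
$$I^+=\{i:d_i>0\},\quad I^-=\{i:d_i<0\},\quad D=I^+\cup I^-,\quad N=\{i:d_i=0\}.$$
For $i\in D$, let $\underline u_i$ and $\bar u_i$ be the smaller and the larger of $d_ib_i$ and $d_iB_i$.

Fix positive vectors $p,q\in\mathbb R^D$. For $s,t>0$ define the rectangle
$$R(s,t)=\{x_D\in\mathbb R^D:\ s\,d_ip_i\le d_ix_i\le t\,d_iq_i\ \ (i\in D)\}.$$
Let $C$ be a nonempty compact convex set of triples $(s,t,x_N)$ with positive coordinates, such that $R(s,t)\neq\emptyset$ for each triple. We call
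$$X(p,q,C)=\bigcup_{(s,t,x_N)\in C}R(s,t)\times\{x_N\}$$
a *two-parameter set* for $d$. It is compact and convex, and it is a polytope if $C$ is.

For example, take $d>0$ and $p=q=(1,\dots,1)^T$. Let $0<a\le A$ be numbers and let $\varphi$ be continuous, concave and nondecreasing on $[a,A]$. The choice $C=\{a\le s\le t\le A,\ t\le\varphi(s)\}$, if nonempty, gives
$$X=\{x\in[a,A]^n:\ \max_ix_i\le\varphi(\min_ix_i)\}.$$
For $\varphi(s)=s+\delta$ the coupling is $|x_i-x_j|\le\delta$ for all $i,j$.

The following lemma is the argument of [7], with the dependence on $s$ and $t$ displayed.

**Lemma 1.** *Let $(s,t,x_N)\in C$. Then $z\in(R(s,t)\times\{x_N\})\circ Y$ if and only if*

$$b_ix_i\le z_i\le B_ix_i\qquad(i\in N),\tag{2}$$

$$\frac{d_i}{q_i}z_i\le t\bar u_i,\qquad \frac{d_i}{p_i}z_i\ge s\underline u_i\qquad(i\in D),\tag{3}$$

*and, for all $I\subset D$,*

$$\sum_{i\in I}\frac{d_i}{q_i}z_i+t\sum_{i\in D\setminus I}\underline u_i\le t\beta,\tag{4}$$

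$$\sum_{i\in I}\frac{d_i}{p_i}z_i+s\sum_{i\in D\setminus I}\bar u_i\ge s\alpha.\tag{5}$$

*Proof.* Either side of the equivalence forces $z\ge0$, so assume this. For $i\in N$, condition (2) says that $z_i/x_i\in[b_i,B_i]$.

Let $i\in D$. As $x_i$ runs over its interval in $R(s,t)$, the number $u_i=d_iz_i/x_i$ runs over $[d_iz_i/(tq_i),\,d_iz_i/(sp_i)]$. This interval meets $[\underline u_i,\bar u_i]$ exactly when (3) holds. The intersection is then $[f_i,g_i]$, where
$$f_i=\max\Big\{\underline u_i,\frac{d_iz_i}{tq_i}\Big\},\qquad g_i=\min\Big\{\bar u_i,\frac{d_iz_i}{sp_i}\Big\}.\tag{6}$$

Since $\alpha\le\beta$, there is a vector $u\in[f,g]$ with $\alpha\le\sum u_i\le\beta$ if and only if $\sum f_i\le\beta$ and $\sum g_i\ge\alpha$. Finally, $t\sum f_i$ is the largest left side in (4), and $s\sum g_i$ is the smallest left side in (5). □

**Theorem 1.** *If $X=X(p,q,C)$, then $X\circ Y$ is convex. If moreover $C$ is a polytope, then (P) is equivalent to the linear program*

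$$(L)\qquad\text{Minimize } c^Tz\quad\text{subject to}\quad z\in S,\quad(s,t,x_N)\in C,\quad\text{(2)–(5)}.$$

*From an optimal solution of (L), optimal vectors $x,y$ are obtained in $O(n)$ arithmetic operations.*

*Proof.* Conditions (2)–(5) are jointly linear in $(z,s,t,x_N)$, so the first two assertions follow from Lemma 1.

To recover $x$ and $y$, choose $u$ on the segment from $f$ to $g$ with $\alpha\le\sum u_i\le\beta$. For $i\in D$, put $y_i=u_i/d_i$, and put $x_i=z_i/y_i$ if $z_i>0$ and $x_i=tq_i$ otherwise. For $i\in N$, put $y_i=z_i/x_i$. □

Theorem 1 of [7] is the case $C=\{(1,1)\}\times\prod_{i\in N}[a_i,A_i]$, with $(p_i,q_i)=(a_i,A_i)$ on $I^+$ and $(p_i,q_i)=(A_i,a_i)$ on $I^-$.

**Remark 1.** With additional variables $\xi,\eta\in\mathbb R^D$, conditions (4) and (5) can be replaced by the $O(n)$ constraints
$$\xi_i\ge \frac{d_iz_i}{q_i},\quad \xi_i\ge t\underline u_i,\quad \sum_{i\in D}\xi_i\le t\beta,\qquad \eta_i\le \frac{d_iz_i}{p_i},\quad \eta_i\le s\bar u_i,\quad \sum_{i\in D}\eta_i\ge s\alpha .$$

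The formulation also extends to several constraints on $y$. Suppose that $(d_iy_i)_{i\in D}$ must lie in a generalized polymatroid, given by a paramodular pair of lower and upper bounds $\alpha(I),\beta(I)$ on its partial sums. Such a set meets a nonempty rectangle $[f,g]$ if and only if $\sum_If_i\le\beta(I)$ and $\sum_Ig_i\ge\alpha(I)$ for all $I\subset D$ [3]. It therefore suffices to replace the two sum constraints above by $\sum_I\xi_i\le t\beta(I)$ and $\sum_I\eta_i\ge s\alpha(I)$ for all $I\subset D$.

## 3. A NECESSARY AND SUFFICIENT CONDITION FOR CONVEXITY

Let $h(v)=\max_{x\in X}v^Tx$ be the support function of $X$. A point attaining this maximum is called a *maximizer of $v$*. Since $X$ is compact and positive, $h$ is Lipschitz, and it increases in each coordinate at a rate bounded below by a positive constant.

A convex set $X$ is called *levelled for $d$*, with positive vector $q\in\mathbb R^D$, if for every $x\in X$ and $I\subset D$ there are $x'\in X$ and $t>0$ such that
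$$x'_i=tq_i\ \text{ and }\ d_ix'_i\ge d_ix_i\quad(i\in I),\qquad x'_k=x_k\quad(k\notin I).\tag{7}$$
We say that $x'$ is obtained by *levelling $x$ on $I$*.

For instance, when $\theta\ge1$, the set $\{x\in[a,A]^n:\max_ix_i\le\frac\theta n\sum_kx_k\}$ is levelled for every $d>0$: raise the coordinates in $I$ to $\max_kx_k$.

**Lemma 2.** *For convex $X$ and positive $q\in\mathbb R^D$, the following are equivalent.*

(i) *$X$ is levelled for $d$ with vector $q$.*

(ii) *Every $x\in X$ can be levelled on every two-element set $I\subset D$.*

(iii) *For every $v$ and every maximizer $x$ of $v$, the ratio $x_i/q_i$ is constant on $\{i:d_iv_i>0\}$.*

*When these hold, $h(v)=h(v')$ for any $v,v'$ that agree outside some $I\subset D$ and satisfy*
$$d_iv_i\ge0,\quad d_iv_i'\ge0\quad(i\in I),\qquad\sum_{i\in I}q_iv_i=\sum_{i\in I}q_iv'_i.\tag{8}$$

*Proof.* Clearly (i) implies (ii). If $d_iv_i>0$ and $d_jv_j>0$, then levelling $x$ on $\{i,j\}$ strictly increases $v^Tx$ unless it leaves $x$ unchanged. Thus (ii) implies (iii).

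Assume (iii) and fix $I\subset D$. The set $X_I=\{x\in X:x_I\in\mathbb Rq_I\}$ is compact and convex, and it contains every maximizer of $d$. Let $K_I$ be the cone of vectors $\zeta$ supported in $I$ with $d_i\zeta_i\ge0$. We must show that $X\subset X_I-K_I$.

If some $x\in X$ lies outside this closed convex set, strict separation gives a vector $v$ with $d_iv_i\ge0$ on $I$ and $v^Tx>\max_{x'\in X_I}v^Tx'$. After a small perturbation, $d_iv_i>0$ on $I$. Then no maximizer of $v$ lies in $X_I$, contrary to (iii).

For the last assertion, level a maximizer of $v$ on $I$. The resulting point $x'$ is still a maximizer, and $v'^Tx'=v^Tx'$. Hence $h(v')\ge h(v)$, and equality follows by symmetry. □

Let $Y^\le$ be the set (1) with the constraint $\alpha\le d^Ty$ omitted. Let $Y^\ge$ be the set (1) with $d^Ty\le\beta$ omitted.

**Theorem 2.** *Let $X\subset\operatorname{int}\mathbb R^n_+$ be nonempty and compact, and let $d\in\mathbb R^n$.*

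(a) *$X\circ Y^\le$ is convex for all $b,B,\beta$ if and only if $X$ is convex and levelled for $d$.*

(b) *$X\circ Y$ is convex for all $b,B,\alpha,\beta$ if and only if $X$ is convex and levelled both for $d$ and for $-d$, possibly with different vectors.*

*Proof.* **Sufficiency in (a).** Replacing $B_i$ by $B_i+\varepsilon$ and $\beta$ by $\beta+\varepsilon$ gives sets $Y_\varepsilon$ with nonempty interior. By compactness, $X\circ Y^\le=\bigcap_{\varepsilon>0}X\circ Y_\varepsilon$. We may therefore assume that $Y^\le$ has nonempty interior. Since $X\circ Y^\le$ is closed, it suffices to show that it contains every convex combination
$$z=\sum_k\lambda_k\,x^k\circ y^k,\qquad x^k\in X,\quad y^k\in\operatorname{int}Y^\le .$$

Such a $z$ is positive. The point $\sum_k\lambda_kx^k\in X$ lies in the interior of
$$\Pi=\{x:\ b_ix_i\le z_i\le B_ix_i,\ i=1,\dots,n\}.$$
Let $x$ minimize the smooth function $\sum_id_iz_i/x_i$ over $X\cap\Pi$, and put $y_i=z_i/x_i$. Then $b\le y\le B$ and $y>0$. Suppose, for a contradiction, that $d^Ty>\beta$.

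The negative gradient at $x$ lies in the normal cone of $X\cap\Pi$. Since $X$ meets $\operatorname{int}\Pi$, this cone is the sum of the normal cones of $X$ and $\Pi$ [6, Section 23]. Hence
$$d_iy_i/x_i=v_i+\nu_i\qquad(i=1,\dots,n),$$
where $x$ is a maximizer of $v$, $\nu_i>0$ only if $y_i=b_i$, and $\nu_i<0$ only if $y_i=B_i$. Put $w_i=v_i/y_i$ and $I=\{i:d_iw_i>0\}$.

Take any $y'\in Y^\le$ and let $\Delta=y'-y$. Then $\nu_i\Delta_i\ge0$, which gives
$$w_ix_i\Delta_i\le d_i\Delta_i\qquad(i=1,\dots,n).$$
For $i\notin I$, the product of the two sides is nonpositive. Therefore
$$w_i\Delta_i\le0\le d_i\Delta_i\qquad(i\notin I).\tag{9}$$
It follows that
$$\sum_{i\in I}w_ix_i\Delta_i\le\sum_{i\in I}d_i\Delta_i\le d^T\Delta<0 .$$
By Lemma 2(iii), $x_I$ is a positive multiple of $q_I$. Thus $\sum_Iw_iq_i\Delta_i<0$.

Now take any $x'\in X$ and level it on $I$, obtaining $x''$ with $x''_I=tq_I$. Using (7) and (9), we get
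$$w^T(x'\circ y')\le w^T(x''\circ y')=v^Tx''+t\sum_{i\in I}w_iq_i\Delta_i+\sum_{i\notin I}w_ix''_i\Delta_i<v^Tx=w^Tz .$$
This holds for every point $x'\circ y'$ of $X\circ Y^\le$. That is impossible, because $z$ is a convex combination of such points. Hence $d^Ty\le\beta$ and $z\in X\circ Y^\le$.

**Necessity in (a).** Taking $Y^\le=\{(1,\dots,1)^T\}$ shows that $X$ is convex. By rescaling $y$ and $z$ we may assume $d_i=\pm1$ on $D$. This changes neither $X$ nor the property of being levelled.

Fix distinct $i,j\in D$ and a vector $r$ with $r_i=r_j=0$. With $e_k$ denoting the unit vectors, define
$$\psi(\xi,\eta)=h(r+d_i\xi e_i+d_j\eta e_j),\qquad\xi,\eta\ge0 .$$

*Claim. If $\psi$ has the same value at two points, and one of them lies on a coordinate axis, then $\psi$ is constant on the segment joining them.*

Let the points be $(\xi_0,\eta_0)\ne(\xi_1,\eta_1)$. By the strict monotonicity of $h$, the numbers $d_i(\xi_1-\xi_0)$ and $d_j(\eta_1-\eta_0)$ are nonzero and have opposite signs. Put
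$$w=r+d_i|\xi_1-\xi_0|\,e_i+d_j|\eta_1-\eta_0|\,e_j ,$$
and for $m=0,1$ define $y^m$ by
$$y^m_i=\frac{\xi_m}{|\xi_1-\xi_0|},\qquad y^m_j=\frac{\eta_m}{|\eta_1-\eta_0|},\qquad y^m_k=1\quad(k\ne i,j).$$
Then $d^Ty^0=d^Ty^1$ and $h(w\circ y^m)=\psi(\xi_m,\eta_m)$.

Let $[b,B]$ be the smallest rectangle containing $y^0$ and $y^1$, and let $\beta=d^Ty^0$. The set $Y^\le$ is a right triangle with hypotenuse $[y^0,y^1]$. Any point of it off the hypotenuse can be moved onto the hypotenuse by increasing $d_iy_i$, and this strictly increases $h(w\circ y)$.

Suppose that the claim fails. By convexity, $h(w\circ y)$ is then smaller at every inner point of the hypotenuse than at its ends. So the set of points maximizing $w^Tz$ over $X\circ Y^\le$ is the union of a nonempty compact subset of $X\circ\{y^0\}$ and a nonempty compact subset of $X\circ\{y^1\}$. These subsets are disjoint, because one of $y^0,y^1$ vanishes in a coordinate where the other is positive. Their union is therefore not convex, a contradiction. The claim is proved.

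We next show that the level sets of $\psi$ are parallel, with a direction independent of $r$.

*Case 1: $d_i=-d_j$, say $d_i=1$ and $d_j=-1$.* Along the boundary of the quadrant, $\psi$ is a strictly monotone map onto $\mathbb R$. So each level set has exactly one boundary point $(\xi_0,\eta_0)$. By monotonicity, the level set has exactly one point for each $\eta\ge\eta_0$ and none with $\eta<\eta_0$. By the claim it is a ray, with some direction $(\kappa,1)$.

Going to infinity along this ray and using the homogeneity of $h$, we get $h(\kappa e_i-e_j)=0$. This equation determines a unique $\kappa>0$, independent of the level and of $r$.

*Case 2: $d_i=d_j=\sigma$.* For each $\omega$ with $\sigma\omega>\sigma h(r)$, define $\xi(\omega),\eta(\omega)>0$ by
$$\psi(\xi(\omega),0)=\psi(0,\eta(\omega))=\omega .$$
Both functions are Lipschitz. By the claim and monotonicity, the level set $\{\psi=\omega\}$ is the segment joining these two points.

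A maximizer $x$ of the vector corresponding to the midpoint is also a maximizer for both ends. Therefore $\xi(\omega)x_i=\eta(\omega)x_j$. Moreover, for all admissible $\omega'$,
$$r^Tx+\sigma\xi(\omega')x_i\le\omega',\qquad r^Tx+\sigma\eta(\omega')x_j\le\omega',$$
with equality at $\omega'=\omega$. If both functions are differentiable at $\omega$, it follows that $\sigma\xi'(\omega)x_i=\sigma\eta'(\omega)x_j=1$. Hence $\xi'/\xi=\eta'/\eta$ almost everywhere.

Since $\log(\xi/\eta)$ is locally Lipschitz, $\xi/\eta$ is a constant $\kappa>0$. Letting $\sigma\omega\to\infty$ gives $\kappa=h(\sigma e_j)/h(\sigma e_i)$, which is independent of $r$. The level segments have direction $(\kappa,-1)$.

In both cases we have found $\kappa_{ij}>0$ such that $h$ is constant in the direction $\kappa_{ij}e_i-e_j$ on the open set $\{v:d_iv_i>0,\ d_jv_j>0\}$. Every maximizer $x$ of such a $v$ therefore satisfies $\kappa_{ij}x_i=x_j$. Let $q$ be the restriction to $D$ of a maximizer of $d$. Then $\kappa_{ij}=q_j/q_i$ for all distinct $i,j\in D$, so condition (iii) of Lemma 2 holds.

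**Part (b).** The sets $Y^\le$ and $Y^\ge$ are themselves of the form (1). Thus necessity follows from (a), applied to $d$ and to $-d$.

For sufficiency it is enough to show that, when $X$ is convex,
$$X\circ Y=(X\circ Y^\le)\cap(X\circ Y^\ge).\tag{10}$$
Let $z$ belong to the right side, and define $\Pi$ as above. On the convex set $X\cap\Pi$, the continuous function $\sum_i d_iz_i/x_i$ takes a value at most $\beta$ and a value at least $\alpha$. It therefore takes a value in $[\alpha,\beta]$, so $z\in X\circ Y$. The reverse inclusion is clear. □

**Corollary 1.** *Let all data be rational, and let $X$ and $S$ be given by linear inequalities. The conditions of Theorem 2 can be tested in polynomial time. If the condition in (b) holds, then $X\circ Y$ is a polytope, and in polynomial time one can either find the optimal value and an optimal $z$ for (P) or detect infeasibility.*

*Proof.* By Lemma 2(iii), the only candidate for $q$, up to scale, is the restriction to $D$ of a maximizer of $d$. For each pair $I$, condition (7) together with $x'\in X$ is a linear system in $x$ and the single unknown $t$. Eliminating $t$ leaves polynomially many inequalities in $x$. The validity of each on $X$ is checked by a linear program. By Lemma 2(ii), this decides whether $X$ is levelled for $d$. The same test applies to $-d$.

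Suppose that the condition in (b) holds. By bilinearity, the convex set $X\circ Y^\le$ is the convex hull of the products of the vertices of $X$ and of $Y^\le$. To maximize $w^Tz$ over it, put $I=\{i:d_iw_i>0\}$ and construct $y^*\in Y^\le$ as follows.

- For $i\notin I$, take an endpoint of $[b_i,B_i]$ that both maximizes $w_iy_i$ and minimizes $d_iy_i$.
- With these coordinates fixed, choose $y^*_I$ to maximize $\sum_Iw_iq_iy_i$. This is a continuous knapsack problem.

Let $x\in X$ and $y\in Y^\le$, and let $x'$ be obtained by levelling $x$ on $I$. Then
$$w^T(x\circ y)\le w^T(x'\circ y)\le w^T(x'\circ y^*).$$
So the maximum equals $h(w\circ y^*)$ and is found by one linear program. The same holds for $X\circ Y^\ge$.

For rational polytopes whose vertices have polynomial encoding length, optimization and separation are polynomially equivalent [5, Chapter 6]. We can therefore separate over both polytopes. By (10), we can then optimize over $S\cap(X\circ Y)$. □

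## 4. STRUCTURE OF THE ADMISSIBLE SETS

We refer to $I^+$ and $I^-$ as the two *classes* of indices.

**Theorem 3.** *Suppose that $d\ne0$ and that each nonempty class has at least three elements. Let $X\subset\operatorname{int}\mathbb R^n_+$ be nonempty and compact. Then $X\circ Y$ is convex for all $b,B,\alpha,\beta$ if and only if $X$ is a two-parameter set for $d$.*

*Proof.* Sufficiency is Theorem 1. For necessity, Theorem 2 shows that $X$ is convex, levelled for $d$ with a vector $q$, and levelled for $-d$ with a vector $p$. Define
$$T_p(v)=\sum_{d_iv_i<0}p_iv_i,\qquad T_q(v)=\sum_{d_iv_i>0}q_iv_i,\qquad T(v)=(T_p(v),T_q(v),v_N).$$
If $\gamma=(s,t,x_N)$ and $R(s,t)\ne\emptyset$, then the support function of $R(s,t)\times\{x_N\}$ is $\gamma^TT(v)$.

*Step 1: $h(v)$ depends only on $T(v)$.* By (8), the entries with $d_iv_i>0$ can be merged into a single entry without changing $h$ or $T$. This entry lies in $I^+$ if $T_q(v)>0$, lies in $I^-$ if $T_q(v)<0$, and disappears if $T_q(v)=0$. The entries with $d_iv_i<0$ are merged in the same way, using $-d$ and $p$.

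At most two nonzero entries remain in $D$, and their classes are determined by $T(v)$. By (8) again, either entry can be transferred, with the appropriate rescaling, to any vacant index of its class. Since that class has at least three elements, such transfers lead from any placement of the entries to any other. This proves Step 1.

*Step 2: a supporting triple.* Split $D$ into $D_1$ and $D_2$ so that each nonempty class meets both parts. Put
$$\Gamma=\{v:\ d_iv_i\ge0\ (i\in D_1),\ \ d_iv_i\le0\ (i\in D_2)\}.$$
Then $T(\Gamma)=T(\mathbb R^n)$. Indeed, if both classes are nonempty, $(T_p,T_q)$ ranges over $\mathbb R^2$ on $\Gamma$. Otherwise it ranges over the same closed quadrant on $\Gamma$ as on $\mathbb R^n$.

Fix $v\in\operatorname{int}\Gamma$ and a maximizer $x$ of $v$. By Lemma 2(iii), there are $s,t>0$ with $x_i=tq_i$ on $D_1$ and $x_i=sp_i$ on $D_2$. Put $\gamma=(s,t,x_N)$. For $v'\in\Gamma$ we have $v'^Tx=\gamma^TT(v')$. Step 1 now gives
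$$h(v')\ge\gamma^TT(v')\quad\text{for all }v'\in\mathbb R^n,\qquad h(v)=\gamma^TT(v).\tag{11}$$

*Step 3: $R(s,t)\ne\emptyset$.* Fix $k\in D$, let $\sigma=\operatorname{sign}d_k$, and choose two further indices $i,j$ in the class of $k$. There is a vector $u$ with
$$T(u)=T(v),\qquad u_k=0,\qquad d_iu_i>0>d_ju_j .$$
If only one class is nonempty, take $u_i=T_q(v)/q_i$ and $u_j=T_p(v)/p_j$. Otherwise take $|u_i|$ and $|u_j|$ large, and correct $T_q$ and $T_p$ by two entries in the other class. In both cases $u_N=v_N$ and the remaining entries are zero.

For small $\varepsilon>0$, the vectors
$$u^1=u+\varepsilon\sigma\Big(e_k-\frac{q_k}{q_i}e_i\Big),\qquad u^2=u-\varepsilon\sigma\Big(e_k-\frac{p_k}{p_j}e_j\Big)$$
satisfy $T(u^1)=T(u^2)=T(v)$. Their midpoint $u^3$ satisfies
$$T(u^3)=T(v)+\tfrac12\varepsilon\sigma\,(p_k,-q_k,0).$$
By the convexity of $h$, Step 1 and (11),
$$h(v)\ge h(u^3)\ge h(v)+\tfrac12\varepsilon\sigma\,(sp_k-tq_k).$$
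Hence $sd_kp_k\le td_kq_k$, as required.

*Step 4: conclusion.* Let $C$ be the set of all triples $\gamma=(s,t,x_N)$ with $s,t>0$ and $\emptyset\ne R(s,t)\times\{x_N\}\subset X$. These conditions say that $sd_kp_k\le td_kq_k$ on $D$ and $\gamma^TT(v')\le h(v')$ for all $v'$. So $C$ is convex. It is compact, because $sp_k$, $tq_k$ and the entries of $x_N$ are coordinates of points of $X$.

By Steps 2 and 3, $C$ is nonempty, and the support function $\max_{\gamma\in C}\gamma^TT(v)$ of $X(p,q,C)$ equals $h(v)$ on $\operatorname{int}\Gamma$. The two functions agree on $\Gamma$ by continuity. They then agree everywhere, since both depend only on $T(v)$. Therefore $X=X(p,q,C)$. □

**Remark 2.** The hypothesis on the classes cannot simply be dropped. For $d=(1,1)^T$, the triangle $\{1\le x_1\le x_2\le2\}$ is levelled for $d$ and for $-d$. If it were a two-parameter set, its least and greatest points would force $p_1=p_2$ and $q_1=q_2$. It would then be symmetric in $x_1,x_2$, which it is not. When a class has one or two elements, Theorems 1 and 2 and Corollary 1 remain valid, but (L) need not cover every admissible $X$.

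**Corollary 2.** *Let $n\ge3$ and let $X\subset\operatorname{int}\mathbb R^n_+$ be nonempty and compact. Then $X\circ W$ is convex for every compact convex $W\subset\mathbb R^n_+$ if and only if $X=\{\lambda x:1\le\lambda\le\theta,\ x\in R\}$ for some rectangle $R$ and some $\theta\ge1$.*

*Proof.* Let $X$ have this form, with $R=[a,A]$. The set $W'=\{\lambda y:1\le\lambda\le\theta,\ y\in W\}$ is convex. Hence so is
$$X\circ W=\{z:\ a\circ y\le z\le A\circ y\text{ for some }y\in W'\}.$$

Conversely, Theorem 3 with $d=(1,\dots,1)^T$ gives $X=X(p,q,C)$ with $C\subset\mathbb R^2$. Let $\lambda,\mu>0$, and let $(s,t)$ maximize $\lambda t-\mu s$ over $C$. A point of $R(s,t)$ with $x_1=tq_1$ and $x_2=sp_2$ then maximizes $\lambda x_1/q_1-\mu x_2/p_2$ over $X$.

By Theorem 2, $X$ is also levelled for $e_1-e_2$. So Lemma 2(iii) shows that $t/s$ equals a constant $\rho$, independent of $\lambda,\mu$ and the chosen maximizer. Let $C'$ be the segment $C\cap\{t=\rho s\}$. The maxima of $\lambda t-\mu s$ over $C$ and over $C'$ agree for all $\lambda,\mu>0$, and by continuity for all $\lambda,\mu\ge0$. Thus $X$ and $X(p,q,C')$ have the same support function, and the latter set has the stated form. □

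For example, $X=\{x\in[1,3]^n:|x_i-x_j|\le1\text{ for all }i,j\}$ is covered by Theorem 1 for every $d>0$. It is not levelled for $e_1-e_2$, since that vector has maximizers with $(x_1,x_2)=(2,1)$ and with $(x_1,x_2)=(3,2)$. Hence no convex formulation valid for all convex sets of vectors $y$ can cover this $X$.

## 5. RELAXATION ALGORITHM

Let $X=X(p,q,C)$ with $C$ a polytope. As in [7], the constraints (4) and (5) can be generated when needed. For given $(z,s,t)$, put
$$K=\{i\in D:\ d_iz_i/q_i>t\underline u_i\},\qquad M=\{i\in D:\ d_iz_i/p_i<s\bar u_i\}.\tag{12}$$

**Algorithm.** Let $(L_1)$ be (L) without (4) and (5).

At iteration $k$, solve $(L_k)$. If it is infeasible, stop. Otherwise form $K$ and $M$ at an optimal solution. If (4) holds for $I=K$ and (5) holds for $I=M$, stop. If not, add a violated one of these two inequalities to obtain $(L_{k+1})$.

**Theorem 4.** *The algorithm stops after finitely many iterations, either with an optimal solution of (L) or with the conclusion that (P) is infeasible. Each stopping test takes $O(n)$ operations.*

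*Proof.* Each $(L_k)$ is a relaxation of (L) with a bounded feasible set. Termwise comparison shows that $K$ maximizes the left side of (4) and $M$ minimizes the left side of (5). So a solution passing the test is feasible, and hence optimal, for (L). No inequality is added twice, and there are finitely many of them. □

As an example, let $n=3$ and minimize $-z_1-z_2+3z_3$ with
$$S=\{z:z_1=z_2,\ z_3\le\tfrac32\},\qquad X=\{x\in[1,3]^3:|x_i-x_j|\le1\},$$
$$Y=\{y\in[1,3]^3:y_1+y_2+y_3=6\}.$$
Here $d=p=q=(1,1,1)^T$ and $C=\{1\le s\le t\le3,\ t\le s+1\}$. Condition (3) reads $s\le z_i\le3t$.

*Iteration 1.* The solution of $(L_1)$ is $(s,t)=(\frac32,\frac52)$, $z=(\frac{15}2,\frac{15}2,\frac32)$. From (12), $K=\{1,2\}$ and $M=\{3\}$. Inequality (4) for $K$ is $z_1+z_2\le5t$. It is violated, so we add it.

*Iteration 2.* The solution of $(L_2)$ is $(s,t)=(\frac32,\frac52)$, $z=(\frac{25}4,\frac{25}4,\frac32)$. The sets $K$ and $M$ are unchanged, and both inequalities hold.

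Formula (6) gives $f=(\frac52,\frac52,1)$, whose entries sum to 6. An optimal solution of (P) is therefore
$$x=(\tfrac52,\tfrac52,\tfrac32),\qquad y=(\tfrac52,\tfrac52,1),\qquad z=(\tfrac{25}4,\tfrac{25}4,\tfrac32),$$
with value $-8$.
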